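# Leave the Outliers for Last: A Short Proof for Service-Aware Individually Fair Min-Sum-Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

Service-aware individual fairness requires each clustered point to lie within a personal distance bound of its assigned center. For min-sum-radii clustering with $k$ centers and $z$ outliers, Anonymous (2026) gave a deterministic fixed-parameter algorithm with cost factor $2+\varepsilon$ and service factor 2. We prove this theorem in full by one short argument, with no auxiliary lemmas. Our algorithm runs at most $k$ greedy rounds, guesses each center among the $z+1$ remaining points with the smallest bounds, and takes the points left over as outliers. It needs no cluster labels, outlier branches, or normalization of the optimum. We also simplify the matching W[2] lower bound on the service factor by replacing its gadgets with a single product. The extensions to norms and diameters follow from the same algorithm, and one further guess lowers the sum-of-radii cost factor to exactly 2.

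## 1 Introduction

Individually fair clustering gives each point $x$ its own scale $\rho(x)$ and asks for a center within a small multiple of that scale (Jung et al., 2020). Under the minimum sum of radii (MSR) objective, it matters whether that center is the one assigned to $x$, since reassigning points to their nearest centers can increase the cost. Anonymous (2026) introduced the *service-aware* problem, which constrains the assigned center. Their main result, Theorem 11, gives a fixed-parameter tractable (FPT) $(2+\varepsilon)$-approximation that respects the center and outlier budgets and at most doubles each service bound.

Both factors of two have earlier sources. For priority $k$-center, Plesník (1987) repeatedly opens the uncovered point of smallest scale; see also Bajpai et al. (2021). For MSR, one opens an uncovered point and guesses a rounded radius large enough to cover its optimal cluster (Bandyapadhyay et al., 2023; Chen et al., 2024). Liu et al. (2026) accommodate outliers by appending $z$ zeros to a guessed radius profile and matching its entries to points over $k+z$ rounds. Grandoni et al. (2026) obtain an FPT approximation scheme for unconstrained MSR. These MSR algorithms do not enforce personal service bounds.

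The only proof of the service-aware theorem that we know is the original one. It pads the optimum to exactly $k$ labeled clusters and enumerates radius profiles. For each profile, a recursive search either discards the remaining point of smallest scale or matches it to an unused label. A three-part invariant on labels, discarded points, and partial solutions shows that some path succeeds.

This bookkeeping comes from deciding the fate of the first remaining point at every step, and that decision is unnecessary. It suffices to find the first remaining point *that the optimum serves*. This point is always among the first $z+1$, and the points before it can stay where they are. Once every optimal cluster has been covered, at most $z$ points remain. A related device appears in Ding et al. (2019), who sample $k$-center candidates from a set of farthest points too large to consist only of outliers.

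### 1.1 Our contributions

**A direct proof of the approximation theorem.** Theorem 2 recovers Theorem 11 of Anonymous (2026), including arbitrary priorities, both budgets, determinism, and the running time. Our algorithm has one kind of step, and a step depends on the past only through the set of remaining points. Labels, the outlier counter, the padding, and the invariant that coordinates them are all removed. We retain two ingredients of the original proof: the rounding grid of its Lemma 6, and the truncated ball and triangle inequality of its Lemma 7. Each is justified in a line where it is used.

**A simpler lower bound.** The original hardness reduction uses candidates, replicated fillers of several types, and demands indexed by pairs of types. Ours uses one kind of point. It rests on the familiar fact that $k$ rooks leave a row and a column of a $(k+1)\times(k+1)$ board empty (Theorem 3).

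**Extensions.** A single list of candidates serves all monotone symmetric norms of radii and of diameters (Corollary 4). For MSR, guessing the largest optimal cluster removes $\varepsilon$ from the guarantee (Corollary 5).

Section 2 defines the problem and Section 3 contains the entire proof of the main theorem. Sections 4 and 5 treat the lower bound and the extensions.

## 2 Preliminaries

We use the model of Anonymous (2026). An instance consists of an $n$-point metric space $(P,d)$, priorities $\rho:P\to\mathbb R_{\ge0}$, a parameter $\lambda\ge1$, and integers $k\ge1$ and $z\ge0$ with $k\le n-z$. Write $[m]=\{1,\dots,m\}$ and $\mathcal D=\{d(x,y):x,y\in P\}$.

**Definition 1 (Service-aware MSR).** A *solution* partitions $P$ into a set $O$ of at most $z$ outliers and clusters $X_1,\dots,X_m$, where $m\le k$, and designates centers $c_j\in X_j$. Its cost is $\sum_j R_j$, where $R_j=\max_{x\in X_j}d(c_j,x)$. It is *$\lambda$-service-fair* if $d(c_j,x)\le\lambda\rho(x)$ for all $j$ and all $x\in X_j$. The least cost of a $\lambda$-service-fair solution is $\mathrm{OPT}$, which is infinite if there is none.

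The diameter $D_j=\max_{x,y\in X_j}d(x,y)$ of a cluster belongs to $\mathcal D$ and satisfies $D_j\le2R_j$.

For $z=0$, the *canonical* priority of $x$ is the least $r$ such that at least $n/k$ points, counting $x$, lie within distance $r$ of $x$. Only Section 4 uses canonical priorities.

## 3 The $k$-Round Greedy Algorithm

In this section, we state the algorithm and prove the main theorem.

### 3.1 Guessing positions and radii

Sort $P$ once by nondecreasing priority, breaking ties arbitrarily. Every subset of $P$ inherits this order. Given $\varepsilon\in(0,1]$, put $M=\lceil2k/\varepsilon\rceil$.

A *guess* consists of a scale $\Delta\in\mathcal D$ and, for each $t\in[k]$, a position and a radius

$$a_t\in[z+1],\qquad r_t\in\{0,\ \Delta/M,\ 2\Delta/M,\ \dots,\ \Delta\}.$$

> **Algorithm 1.** Perform the following run for every guess, and return a cheapest recorded solution.
>
> 1. Set $U\leftarrow P$.
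> 2. For $t=1,\dots,k$, as long as $|U|>z$: let $p_t$ be the $a_t$-th point of $U$, and remove from $U$ the cluster
> $$A_t=\bigl\{x\in U:\ d(p_t,x)\le\min\{r_t,\ 2\lambda\rho(x)\}\bigr\}.$$
> 3. If $|U|\le z$, record the clusters $A_t$, with centers $p_t$ and outlier set $U$.

### 3.2 Approximation and running-time analysis

**Theorem 2.** *Let $\varepsilon\in(0,1]$ and suppose $\mathrm{OPT}<\infty$. Algorithm 1 deterministically returns a $2\lambda$-service-fair solution with at most $k$ centers, at most $z$ outliers, and cost at most $(2+\varepsilon)\mathrm{OPT}$. Its running time is*

$$\bigl(4k(z+1)/\varepsilon\bigr)^k\,n^{O(1)}\ \le\ (k/\varepsilon)^{O(k)}(k+1)^{k+z}\,n^{O(1)}.$$

*Proof.* In any run the sets $A_t$ are disjoint and $p_t\in A_t$. Hence everything recorded is a solution within both budgets, and it is $2\lambda$-service-fair by the definition of $A_t$. We exhibit a guess that records a cheap one.

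Fix an optimal $\lambda$-service-fair solution, with notation as in Section 2, and take $\Delta=\max_jD_j$. We choose the pairs $(a_t,r_t)$ as the run proceeds; pairs that the run never reaches are arbitrary.

In round $t$ we have $|U|>z\ge|O|$, so the first point of $U\setminus O$ exists and has position at most $z+1$ in $U$. Choose $a_t$ so that $p_t$ is this point. Let $X_j$ be the optimal cluster containing $p_t$, and let $r_t$ be $D_j$ rounded up to the grid, so that $D_j\le r_t\le D_j+\Delta/M$. Every $x\in X_j\cap U$ lies in $U\setminus O$ and therefore has $\rho(x)\ge\rho(p_t)$. Thus

$$d(p_t,x)\le D_j\le r_t\qquad\text{and}\qquad d(p_t,x)\le d(p_t,c_j)+d(c_j,x)\le\lambda\rho(p_t)+\lambda\rho(x)\le2\lambda\rho(x).$$

So round $t$ removes all that remains of $X_j$, and different rounds use different optimal clusters. Either the run stops early with $|U|\le z$, or its $k$ rounds remove every optimal cluster and leave $U\subseteq O$. In both cases it records a solution. Since $k/M\le\varepsilon/2$ and $\Delta\le\sum_jD_j$, the cost of this solution is at most

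$$\sum_t r_t\ \le\ \sum_jD_j+\frac{k\Delta}{M}\ \le\ \Bigl(1+\frac\varepsilon2\Bigr)\sum_jD_j\ \le\ (2+\varepsilon)\,\mathrm{OPT}.$$

There are at most $n^2(z+1)^k(M+1)^k$ guesses, where $M+1\le4k/\varepsilon$, and each run takes $O(kn)$ operations. Finally, Bernoulli's inequality gives $(1+k)^{(k+z)/k}\ge1+k+z$, so $(z+1)^k\le(k+1)^{k+z}$. ∎

## 4 The Service Lower Bound

In this section, we reprove Theorem 13 of Anonymous (2026), which shows that the service factor 2 is optimal. We use one external result: deciding whether a graph has a dominating set of size at most $k$ is W[2]-complete with parameter $k$ (Downey & Fellows, 1995).

Encoding domination by distances 1 and 2 is classical (Hsu & Nemhauser, 1979). The additional task is to make every canonical priority equal to 1 without changing $k$. We do this by placing a copy of the graph on each square of a board.

**Theorem 3.** *Fix $\delta\in(0,1)$. Suppose a deterministic algorithm runs in time $f(k+z)n^{O(1)}$ on all inputs and returns a $(2-\delta)$-service-fair solution, of any cost, whenever a 1-service-fair solution exists. Then $\mathrm{FPT}=\mathrm W[2]$. This remains true for inputs restricted to $z=0$, distances in $\{0,1,2\}$, and canonical priorities that all equal 1.*

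*Proof.* Let $(G,k)$ be a Dominating Set instance with vertex set $V$ and closed neighborhoods $N[u]$. We may assume $2\le k\le|V|$, since the other cases are solvable in polynomial time. Put

$$P=V\times[k+1]\times[k+1].$$

Distinct points $(u,i,j)$ and $(v,i',j')$ are at distance 1 if $i=i'$, or $j=j'$, or $v\in N[u]$. Otherwise they are at distance 2. This is a metric because it is symmetric and its nonzero values lie in $\{1,2\}$.

The row and column of any point together contain $(2k+1)|V|$ points. For $k\ge2$,

$$1<\frac nk=\frac{(k+1)^2|V|}{k}\le(2k+1)|V|.$$

Hence every canonical priority equals 1.

If $S$ dominates $G$ and $|S|\le k$, then every point is within distance 1 of $S\times\{1\}\times\{1\}$. Assigning each point to a nearest such center gives a 1-service-fair solution.

Conversely, consider any $(2-\delta)$-service-fair solution. Its at most $k$ centers miss some row $i$ and some column $j$. For each $u\in V$, the center serving $(u,i,j)$ is at distance less than 2 and shares neither its row nor its column, so its first coordinate lies in $N[u]$. The first coordinates of the centers therefore dominate $G$.

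Thus $(G,k)$ is a yes-instance exactly when the assumed algorithm outputs a $(2-\delta)$-service-fair solution. Constructing the metric and checking the output take polynomial time, so Dominating Set is in FPT. ∎

## 5 Extensions to Norms, Diameters, and Cost Factor Two

In this section, we draw two further consequences from the run constructed in Theorem 2.

### 5.1 Monotone symmetric norms of radii and diameters

The next statement recovers Theorems 14 and 15 of Anonymous (2026), and its norm estimate follows their Lemma 18. Vectors of radii and diameters are padded with zeros to length $k$.

**Corollary 4.** *Let $\Phi$ be a polynomial-time computable monotone symmetric norm on $\mathbb R^k$. Theorem 2 also holds when cost is defined as $\Phi$ of the cluster radii, or as $\Phi$ of the cluster diameters.*

*Proof.* The run in Theorem 2 can be constructed from any $\lambda$-service-fair solution. Use an optimum for the new objective, with radius vector $R$ and diameter vector $D$. Index each output cluster by the optimal cluster containing its center; these indices are distinct. The output radii then satisfy $R^A\le D+(\Delta/M)\mathbf 1$ coordinatewise.

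Symmetry and the triangle inequality give $\Phi(\mathbf 1)\le k\Phi(e_1)$. Symmetry and monotonicity give $\Delta\Phi(e_1)\le\Phi(D)$. Consequently,

$$\Phi(R^A)\le(1+k/M)\,\Phi(D)\le(1+\varepsilon/2)\,\Phi(D).$$

For radii, conclude using $D\le2R$. For diameters, use that the output diameters satisfy $D^A\le2R^A$. ∎

### 5.2 Removing $\varepsilon$

Guessing the largest optimal balls is a standard step for MSR (Charikar & Panigrahy, 2001; Buchem et al., 2024). Here the saving on one ball pays for all the rounding.

**Corollary 5.** *If $\mathrm{OPT}<\infty$, a $2\lambda$-service-fair solution with sum of radii at most $2\,\mathrm{OPT}$ can be found deterministically in time $\bigl((2k+1)(z+1)\bigr)^{k-1}n^{O(1)}$.*

*Proof.* Run Algorithm 1 with $M=2k$, but let the first round try every $p_1\in P$ and every $r_1\in\mathcal D$. Recorded solutions remain valid, and the number of guesses is within the stated bound.

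Number the optimal clusters so that $R_1$ is largest, and take $(p_1,r_1)=(c_1,R_1)$. Then $X_1\subseteq A_1$. Choose $\Delta$ and the later rounds as in Theorem 2. Since $\Delta\le2R_1$, each rounding adds at most $R_1/k$. The recorded cost is therefore at most

$$R_1+\sum_{j=2}^m\Bigl(2R_j+\frac{R_1}{k}\Bigr)\le2\sum_{j=1}^mR_j=2\,\mathrm{OPT}.\qquad∎$$

## 6 Conclusion

The service-aware approximation theorem follows from a greedy procedure that makes no decisions about outliers along the way. Each round opens the first remaining point that the optimum serves and removes the rest of its optimal cluster. Guessing that point's position and a rounded diameter makes the procedure an FPT algorithm. The same run handles norms and diameters, and a product with a square board shows that the service factor is optimal unless $\mathrm{FPT}=\mathrm W[2]$. We do not address whether a cost factor below 2 is possible at service factor 2.
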